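# Radius of convergence of the perturbation series for a clustered network at low and high density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the perturbation series of Strauss's clustered network about a Bernoulli random graph with edge probability $p$, which is the cumulant series of the number of triangles. Park and Newman attributed the failure of this series to the first-order transition in their mean-field solution. For $p$ below a small constant we prove that this explanation is sharp. At every size $n\ge5$, sparse networks included, we locate all zeros of the partition function in a disc reaching far beyond the transition, and show that the series converges up to the transition and only marginally past it. For fixed $p\ge0.73$ there is no transition at positive coupling, yet the series still fails. We find its limiting radius of convergence in closed form; it is set by a pair of nonreal branch points. Both results hold for any fixed subgraph with at least two edges, with thresholds on $p$ that depend on the number of edges. For intermediate $p$ we obtain only bounds.

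## I. Introduction

Exponential random graphs are a standard way of building local structure into a network model. One starts from the Bernoulli random graph, whose edges are independent, and reweights each graph according to the number of copies it contains of some small motif. The best known example is Strauss's model of clustering [1], in which the motif is a triangle.

Two analytic methods have been applied to this model. Burda, Jurkiewicz, and Krzywicki [2] expanded the free energy in powers of the triangle coupling. Park and Newman [3] gave a mean-field solution, found a line of first-order transitions, and proposed that these transitions are the reason the expansion fails. The mean-field free energy has since been proved correct for dense networks with positive coupling [4, 5].

That does not settle the claim about the expansion. A power series is limited by its nearest singularity in the complex plane, and a solution for real couplings gives only an upper bound on the distance to that singularity. A matching lower bound requires us to exclude complex zeros of a partition function with three-body interactions, to which the Lee–Yang theorem does not apply.

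In this paper we prove such lower bounds, with the exact constant, in two regimes. When the edge probability $p$ of the unperturbed graph is below a small constant, the series converges all the way to the transition. When $p$ is fixed and large enough (for triangles, $p\ge0.73$), we obtain the limiting radius explicitly, and it has nothing to do with a transition. The proofs apply to every motif with at least two edges.

## II. Strauss's model and its perturbation series

Let $F$ be a graph with $k\ge2$ edges and no isolated vertices, and put $\ell=k-1$. Throughout, $n$ is at least 5 and at least the number of vertices of $F$. We call the $N=\binom n2$ vertex pairs *sites* and identify a network with its set $A$ of occupied sites. A copy $\tau$ of $F$ in the complete graph is a set of $k$ sites, and every site lies in the same number $\Delta$ of copies. If $t(A)$ is the number of copies contained in $A$, the partition function is

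$$Z(\alpha)=\sum_A e^{-\theta|A|+\alpha t(A)},\tag{1}$$

with $\theta$ real. Strauss's model has $k=3$ and $\Delta=n-2$.

At $\alpha=0$ the model is the Bernoulli graph with $p=1/(1+e^\theta)$. The perturbation series is

$$\log\frac{Z(\alpha)}{Z(0)}=\sum_{r\ge1}\frac{\kappa_r\alpha^r}{r!},\tag{2}$$

where $\kappa_r$ is the $r$th cumulant of $t$ in that graph. We use the scaled couplings

$$\beta=\Delta\alpha,\qquad b=\beta/k,$$

and write $R_n$ for the radius of convergence of (2) in the variable $\beta$. Thus $R_n$ is the smallest value of $|\beta|$ at a zero of $Z$.

Several lower bounds on $R_n$ are known. Yin [6] proved convergence for small couplings by a cluster expansion. The cumulant bounds of Féray, Méliot, and Nikeghbali [7] give $R_n\ge1/(2ek)$. A general theorem of Barvinok [8] gives $R_n\ge1/(3\sqrt{k-1})$, or about $0.24$ for triangles.

There are also low-fugacity criteria for multi-body lattice gases; see Neumann [9] and the references there. However, any criterion that remains valid when some sites are fixed to be occupied must stop near $|\beta|=\theta$ for large $\theta$, because a site with fully occupied surroundings has partition function $1+e^{\beta-\theta}$. The transition lies near $k\theta$. To our knowledge the asymptotic value of $R_n$ for triangles has not been determined at any $p$.

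## III. Analysis

### A. Mean-field solution and results

In mean-field theory a site in a local field $y$ is occupied with probability $\sigma(y)=1/(1+e^{\theta-y})$. Self-consistency requires $y=\beta\sigma(y)^\ell$, or

$$\beta=B(y)\equiv y\,(1+e^{\theta-y})^\ell.\tag{3}$$

For triangles this is the large-$n$ form of the equation $q=Q(q)$ of [3], with $y=\beta q$.

We use two published results. Chatterjee and Diaconis [4, Theorem 4.1] proved that for fixed $\theta$ and $\beta\ge0$,

$$\frac1N\log Z\longrightarrow\psi(\beta)\equiv\max_{0\le u\le1}\Bigl[-\theta u+\frac\beta k u^k-u\log u-(1-u)\log(1-u)\Bigr].\tag{4}$$

(They use homomorphism densities, which changes the Hamiltonian by $o(N)$.) Radin and Yin [5] proved that, with $\theta_c=k/\ell-\log\ell$, the function $\psi$ is analytic on $\beta\ge0$ if $\theta<\theta_c$. If $\theta>\theta_c$, it is analytic except at one point $\beta_c(\theta)$, where $\psi'$ jumps. This point is the first-order transition of [3].

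**Theorem 1 (low density).** *For each $k\ge2$ there is a constant $\theta_0(k)$ such that the following holds for all $F$ and $n$ as above and all $\theta\ge\theta_0(k)$. Put $\eta=5e^{-\theta/8}$ and $L=e^{\theta/40}$.*

*(a) There is exactly one real coupling $b=b_n$ at which the network has more than $N/2$ edges with probability $\frac12$. There is a smooth curve $b(\nu)$, defined for real $|\nu|\le L+1$, with $b(0)=b_n$ and*

$$|b(\nu)-\theta-i\nu|\le2\eta.$$

*The zeros of $Z$ in the disc $|b|\le L$ are exactly those points $b(\nu)$ of the disc for which $\nu$ is an odd multiple of $\pi/N$. They are all simple.*

*(b) The zeros nearest the origin are $b(\pm\pi/N)$, and, with an absolute implied constant,*

$$\Bigl(\frac{R_n}{k}\Bigr)^2=b_n^2+\frac{\pi^2}{N^2}\bigl(1+O(\theta\eta)\bigr).\tag{5}$$

*(c) If $\theta$ is fixed and $n\to\infty$, then $R_n\to\beta_c(\theta)$.*

*(d) Write the series (2) as $\sum_r c_rb^r$. Then $|c_r|\le N(7\theta/6)^{-r}$ for $1\le r\le\theta N/5$.*

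Parts (a), (b), and (d) are statements at finite $n$, so $\theta$ may depend on $n$ in any way.

At high density the relevant objects are the branch points of (3). We have $B'(y)=0$ whenever

$$(\ell y-1)\,e^{\theta-y}=1.\tag{6}$$

For $\theta<\theta_c$, define $v\in(0,\pi)$ and $\omega$ by

$$\theta=\frac1\ell+v\cot v-\log\frac{\ell v}{\sin v},\qquad \omega=-v\cot v+iv.\tag{7}$$

As $v$ increases from $0$ to $\pi$, $\theta$ decreases from $\theta_c$ to $-\infty$ and $\operatorname{Re}\omega$ increases from $-1$ to $\infty$. Substitution gives $\omega e^\omega=-e^{1/\ell-\theta}/\ell$, so $\omega$ is a value of Lambert's function and $y_*=1/\ell-\omega$ solves (6). The corresponding coupling is

$$\beta_*=B(y_*)=-\omega\Bigl(1-\frac1{\ell\omega}\Bigr)^{k}.\tag{8}$$

Let $\theta_1(k)$ be the value of $\theta$ at which $\operatorname{Re}\omega=1/(2\ell)$. For triangles $\theta_1=-0.993\ldots$, so $p\ge0.73$ implies $\theta\le\theta_1$.

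**Theorem 2 (high density).** *Fix $F$ and $\theta\le\theta_1(k)$. Then $\beta_*$ is not real, $R_n\ge|\beta_*|-O(1/\Delta)$, and every neighborhood of $\beta_*$ contains a zero of $Z$ for all large $n$. In particular $R_n\to|\beta_*|$.*

We prove Theorem 1 in the next two subsections, where $\theta$ is always taken large in terms of $k$ alone. We prove Theorem 2 in Sec. III D.

### B. The two phases at low density

We split $Z=Z_-+Z_+$ according to whether $|A|\le N/2$ or $|A|>N/2$. Our aim is to show that each part has no zeros in a region extending well past the transition.

Let $\bar t(A)$ be the number of copies of $F$ that meet $A$. Passing to complements gives

$$Z_+=e^{N(b-\theta)}\sum_{|A|<N/2}e^{\theta|A|-\alpha\bar t(A)}.\tag{9}$$

Always $0\le kt(A)/\Delta\le|A|$. For sets of at most half the sites we can do better.

**Lemma 1.** *If $|A|\le N/2$, then $kt(A)/\Delta\le\frac34|A|$ and $k\bar t(A)/\Delta\ge\frac54|A|$.*

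*Proof.* Consider the random walk that picks a uniform copy containing the current site and moves to a uniform other site of that copy. The probability of a step depends only on whether the two sites share a vertex. The walk is therefore a mixture of the simple walks on the line graph of $K_n$ and on its complement. Their nontrivial eigenvalues are, respectively,

$$\frac{n-4}{2n-4},\ \frac{-1}{n-2}\qquad\text{and}\qquad\frac{-2}{n-2},\ \frac{2}{(n-2)(n-3)}.$$

All are at most $\frac12$, so the spectral gap is at least $\frac12$. Applying this to the indicator of $A$, with $j_\tau=|\tau\cap A|$, we get

$$\frac1\ell\sum_\tau j_\tau(k-j_\tau)\ge\frac\Delta2|A|\Bigl(1-\frac{|A|}N\Bigr)\ge\frac\Delta4|A|.$$

Since $\sum_\tau j_\tau=\Delta|A|$, we also have

$$\Delta|A|-kt(A)=\sum_{\tau:\,j_\tau<k}j_\tau,\qquad k\bar t(A)-\Delta|A|=\sum_{\tau:\,j_\tau>0}(k-j_\tau).$$

Each of these sums is at least $\ell^{-1}\sum_\tau j_\tau(k-j_\tau)$. ∎

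The next lemma is the main step. Its hypothesis bounds the total weight of a set, and not the field that the set exerts on one site. This is what gains the factor $k$ mentioned in Sec. II.

The proof adapts the differential equation of Brydges and Kennedy [10] to multi-body interactions on sets of distinct sites, and then uses the polymer bound of Gruber and Kunz [11]. Related two-step expansions appear for long-range spin systems in [12], and the use of expansion to separate phases follows [13].

**Lemma 2.** *Let $U$ be $t$ or $\bar t$, let $M$ be an integer with $M+1\ge N/2$, and let $\varepsilon>0$ be small in terms of $k$. Suppose $z>0$ and $\gamma\in\mathbb C$ satisfy $\Delta|\gamma|\le k/\varepsilon$ and*

$$\bigl|z^{|A|}e^{\gamma U(A)}\bigr|\le\varepsilon^{4|A|}\quad\text{whenever }|A|\le M.$$

*Then*

$$S\equiv\sum_{|A|\le M}z^{|A|}e^{\gamma U(A)}=e^{Nf},\qquad|f|\le5\varepsilon^4.$$

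*Here $f$ is analytic in $\gamma$ on any open set where the hypotheses hold, and is real for real $\gamma$.*

*Proof.* **Connected weights.** For a copy $\tau$ and a nonempty family $\pi$ of disjoint sets, put $\chi_\tau(\pi)=0$ unless every member of $\pi$ meets $\tau$. If every member does, put

$$\chi_\tau(\pi)=\mathbf 1\bigl[\tau\subseteq\textstyle\bigcup\pi\bigr]\ \text{ if }U=t,\qquad \chi_\tau(\pi)=(-1)^{|\pi|-1}\ \text{ if }U=\bar t.$$

For every partition $\Pi$ of $A$,

$$U(A)=\sum_\tau\sum_{\emptyset\ne\pi\subseteq\Pi}\chi_\tau(\pi).\tag{10}$$

For $U=t$, only the family of all blocks meeting $\tau$ can contribute. For $U=\bar t$, the identity is inclusion–exclusion.

For nonempty $P$ and $0\le s\le1$, define $\phi_s(P)$ by $\phi_0(P)=\mathbf 1[|P|=1]$ and

$$\partial_s\phi_s(P)=\gamma\sum_{\pi\vdash P}\sum_\tau\chi_\tau(\pi)\prod_{Q\in\pi}\phi_s(Q),\tag{11}$$

where $\pi\vdash P$ means that $\pi$ is a partition of $P$. The one-block term is $\gamma U(P)\phi_s(P)$, and the other terms involve only smaller sets. The system can therefore be solved by induction on $|P|$, and its solution is entire in $\gamma$.

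By (10) and (11), the sum $W_s=\sum_{\Pi\vdash A}\prod_{P\in\Pi}\phi_s(P)$ satisfies $\partial_sW_s=\gamma U(A)W_s$ and $W_0=1$. Hence

$$z^{|A|}e^{\gamma U(A)}=\sum_{\Pi\vdash A}\prod_{P\in\Pi}\zeta(P),\qquad\zeta(P)=z^{|P|}\phi_1(P).\tag{12}$$

**Bound on the weights.** From now on $P$ denotes a set with $1\le|P|\le M$. Define $K$ by $e^K=\varepsilon^4/z$, so that $\operatorname{Re}\gamma\,U(P)\le K|P|$. Put $w_s(P)=e^{-sK|P|}|\phi_s(P)|$. Variation of constants in (11) gives

$$w_s(P)\le\mathbf 1[|P|=1]+|\gamma|\int_0^s\sum_{\substack{\pi\vdash P\\|\pi|\ge2}}\sum_\tau|\chi_\tau(\pi)|\prod_{Q\in\pi}w_r(Q)\,dr.\tag{13}$$

Introduce the polynomial

$$G_s(x)=\sum_{j=1}^Mx^j\max_e\sum_{P\ni e,\ |P|=j}w_s(P),$$

where $e$ runs over sites. To sum (13) over $P\ni e$, first choose the block $Q_1$ containing $e$. Then choose a copy $\tau$ meeting $Q_1$, in at most $\Delta|Q_1|$ ways. Root each remaining block at its first site in $\tau$, in some fixed order of the sites. The roots form a nonempty subset of $\tau\setminus Q_1$, which has at most $\ell$ elements. It follows that, coefficient by coefficient,

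$$G_s\le x+\Delta|\gamma|\int_0^s x\,\partial_xG_r\,\bigl[(1+G_r)^\ell-1\bigr]\,dr.$$

The coefficient of $x^j$ on the right involves only lower coefficients of $G_r$. By induction, $G_s$ is dominated by the formal series $\hat G_s$ satisfying this relation with equality. Differentiation shows that this series is the solution of

$$\hat G_s=x\exp\bigl\{s\Delta|\gamma|\,[(1+\hat G_s)^\ell-1]\bigr\}.$$

It is the increasing limit of the iterates of the right-hand side, starting from zero. For small $\varepsilon$ we have $(k/\varepsilon)[(1+2\varepsilon^2)^\ell-1]\le\log2$, so at $s=1$ and $x=\varepsilon^2$ every iterate is at most $2\varepsilon^2$. Since $|\zeta(P)|=\varepsilon^{4|P|}w_1(P)$, we obtain

$$\sum_{P\ni e}|\zeta(P)|\,\varepsilon^{-2|P|}\le2\varepsilon^2\quad\text{for every site }e.\tag{14}$$

**Summation.** For a set $V$ of sites, let $Y(V)$ be the sum of $\prod\zeta(P)$ over all families of disjoint sets $P\subseteq V$. We claim that $Y(V)\ne0$ and that $Y(V)/Y(V\setminus e)$ is within $2\varepsilon^4$ of $1$ for every $e\in V$. Indeed, $Y(\emptyset)=1$ and

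$$Y(V)=Y(V\setminus e)+\sum_{e\in P\subseteq V}\zeta(P)\,Y(V\setminus P).$$

By induction $|Y(V\setminus P)/Y(V\setminus e)|\le2^{|P|-1}$, and (14) gives $\sum_{P\ni e}|\zeta(P)|2^{|P|-1}\le2\varepsilon^4$. This proves the claim. Writing $Y$ for the value on all $N$ sites and adding the principal logarithms of the successive ratios, we get $|\log Y|\le4\varepsilon^4N$.

By (12), the families of total size at most $M$ contribute exactly $S$ to $Y$. The other families have total size at least $N/2$, so

$$|Y-S|\le\varepsilon^N\prod_P\bigl(1+|\zeta(P)|\varepsilon^{-2|P|}\bigr)\le\varepsilon^Ne^{2\varepsilon^2N}.$$

As $N\ge10$, this gives $|S/Y-1|\le(2\varepsilon)^N\le\varepsilon^4$. The function $Nf=\log Y+\log(S/Y)$ has all the stated properties. ∎

We apply Lemma 2 with $\varepsilon=e^{-\theta/32}$, so that $5\varepsilon^4=\eta$, on the convex domains

$$D_-=\{|b|<1/\varepsilon,\ \operatorname{Re}b<\tfrac76\theta\},\qquad D_+=\{|b|<1/\varepsilon,\ \operatorname{Re}b>\tfrac9{10}\theta\}.$$

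For $Z_-$ we take $(U,z,\gamma)=(t,e^{-\theta},\alpha)$. For the sum in (9) we take $(\bar t,e^\theta,-\alpha)$. Lemma 1 verifies the hypothesis on the weights in both cases, because

$$-1+\tfrac34\cdot\tfrac76=1-\tfrac54\cdot\tfrac9{10}=-\tfrac18.$$

We conclude that there are analytic functions $f_\pm$, real on the real axis, with

$$Z_-=e^{Nf_-(b)}\ \text{on }D_-,\qquad Z_+=e^{N(b-\theta+f_+(b))}\ \text{on }D_+,\qquad|f_\pm|\le\eta.\tag{15}$$

### C. The zeros at low density

Given (15), zeros can arise only from cancellation between the two phases. This is the mechanism analyzed for lattice models by Biskup *et al.* [14].

*Proof of Theorem 1(a).* Let $|b|\le L$. If $\operatorname{Re}b\le\theta-2$, each set $A$ has weight at most $e^{-2|A|}$ in modulus, so

$$|Z_+|\le(2/e)^N<e^{-\eta N}\le|Z_-|.$$

If $\operatorname{Re}b\ge\theta+2$, then

$$|Z_-|\le2^Ne^{N(\operatorname{Re}b-\theta)/2}\le(2/e)^Ne^{N(\operatorname{Re}b-\theta)}<|Z_+|.$$

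In both cases $Z\ne0$. For real $b$ these comparisons hold without the restriction $|b|\le L$, since then $Z_-\ge1$ and $Z_+\ge e^{N(b-\theta)}$.

It remains to consider the rectangle $|\operatorname{Re}b-\theta|<2$, $|\operatorname{Im}b|<L+3$. Its unit neighborhood lies in $D_-\cap D_+$. On the rectangle,

$$Z=Z_-\bigl(1+e^{N\Lambda(b)}\bigr),\qquad\Lambda(b)=b-\theta+f_+(b)-f_-(b),$$

and Cauchy's estimates give $|\Lambda'-1|\le2\eta$ and $|\Lambda''|\le4\eta$. In particular $\Lambda$ is injective there.

For real $|\nu|\le L+1$, Rouché's theorem on the unit disc about $\theta+i\nu$ gives a solution $b(\nu)$ of $\Lambda(b)=i\nu$. It is unique, smooth in $\nu$, and within $2\eta$ of $\theta+i\nu$. By symmetry $b(-\nu)=\overline{b(\nu)}$. Hence $b(0)$ is real, and it is the only real coupling with $Z_+=Z_-$.

Finally, $Z$ vanishes exactly when $N\Lambda$ is an odd multiple of $i\pi$. At such a point with $|b|\le L$ we have $|\operatorname{Im}\Lambda|\le L+2\eta$, so the point lies on the curve. The zeros are simple because $\Lambda'\ne0$.

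*Proof of (b).* We have $b'(\nu)=i/\Lambda'=i+O(\eta)$, $b''(\nu)=O(\eta)$, and $\operatorname{Re}b'(0)=0$. Thus $\operatorname{Re}b'(\nu)=O(\eta|\nu|)$ and $\operatorname{Im}b(\nu)=\nu(1+O(\eta))$. It follows that

$$\frac{d}{d\nu}|b(\nu)|^2=2\operatorname{Re}b\,\operatorname{Re}b'+2\operatorname{Im}b\,\operatorname{Im}b'=2\nu\bigl(1+O(\theta\eta)\bigr).$$

Since $\theta\eta$ is small, $|b(\nu)|$ increases strictly with $|\nu|$. The points $b(\pm\pi/N)$ lie in the disc $|b|\le L$, so they are the nearest zeros. Integrating from $0$ to $\pi/N$ gives (5).

*Proof of (c).* By (4) and the comparisons in part (a), $f_-$ converges as $n\to\infty$ on the interval $(0,\theta-2)$, and $f_+$ converges on $(\theta+2,\theta+3)$. Both are uniformly bounded, so by Vitali's theorem they converge locally uniformly on $D_\pm$ to analytic functions $f_\pm^\infty$. For real $|b-\theta|<2$ we then have

$$\psi(kb)=\max\bigl\{f_-^\infty(b),\ b-\theta+f_+^\infty(b)\bigr\}.$$

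The two functions cross once, with different slopes, at $\lim b_n$. So $\psi'$ jumps at $k\lim b_n$, and this point must be $\beta_c(\theta)$. Now use (5).

*Proof of (d).* Write $\log Z=Nf_-+\log(1+Z_+/Z_-)$. By (15) and Cauchy's estimate, the coefficient of $b^r$ in the first term is at most $N\eta(7\theta/6)^{-r}$ in modulus. On $|b|\le\theta/2$ we have

$$|Z_+/Z_-|\le2^Ne^{-\theta N/4+\eta N}\le\tfrac12e^{-\theta N/5}.$$

The coefficient of $b^r$ in the second term is therefore at most $e^{-\theta N/5}(7/3)^r(7\theta/6)^{-r}$. For $r\le\theta N/5$ this is at most $(7\theta/6)^{-r}$. Since $N\eta+1\le N$, the result follows. ∎

### D. High density

Now fix $\theta\le\theta_1(k)$ and put

$$\rho=|y_*|,\qquad m=|1+e^{\theta-y_*}|=\Bigl|1-\frac1{\ell\omega}\Bigr|,$$

so that $|\beta_*|=\rho m^\ell$. The condition $\operatorname{Re}\omega\ge1/(2\ell)$ says exactly that $m\le1$. It also implies $\pi/2<v<\pi$.

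First we check that $\beta_*$ is not real. We have $0<\arg\omega<\pi/2$ and $|\omega|>\pi/2$. Hence

$$0<k\arg\Bigl(1-\frac1{\ell\omega}\Bigr)\le k\arcsin\frac2{\pi\ell}\le2\arcsin\frac2\pi<\frac\pi2 .$$

By (8), the argument of $-\beta_*$ lies strictly between $0$ and $\pi$.

The exact constant in Theorem 2 comes from the following fact. Among all local fields of modulus at most $\rho$, the field $y_*$ maximizes $|\sigma|$.

**Lemma 3.** *If $|y|\le\rho$, then $|1+e^{\theta-y}|\ge m$.*

*Proof.* Since $m\le1$, the set where $|1+e^{\theta-y}|<m$ is the union of the translates by $2\pi i\mathbb Z$ of

$$C=\bigl\{\theta-i\pi-x-i\xi:\ x\in\mathbb R,\ |\xi|<\pi/2,\ e^x+(1-m^2)e^{-x}-2\cos\xi<0\bigr\}.$$

This set is open, and it is convex because the function defining it is convex. Since $\operatorname{Im}y_*=-v$, the point $y_*$ is on its boundary.

By (6), the derivative of $\log(1+e^{\theta-y})$ at $y_*$ is $-1/(\ell y_*)$. The gradient of $\log|1+e^{\theta-y}|$ there is thus $-y_*/(\ell\rho^2)$, so the outward normal to $C$ at $y_*$ points directly at the origin. By convexity, $C$ misses the disc $|y|\le\rho$.

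The set $C+2\pi i$ is the complex conjugate of $C$, so it also misses the disc. The remaining translates are obtained by moving one of these two away from the real axis. ∎

*The lower bound.* We use a site-removal recursion of the kind introduced by Weitz [15] and applied to zeros of hypergraph polynomials by Bencs and Buys [16]. Suppose that

$$|\alpha|\le\log\bigl[1+m^\ell(1-e^{-\rho/\Delta})\bigr].\tag{16}$$

Then $|q|\le m^{-\ell}$ implies $|\log(1+(e^\alpha-1)q)|\le\rho/\Delta$.

Consider any finite set $V$ of sites with a list of subsets $\tau$ of size at most $k$, each site belonging to at most $\Delta$ of them. Empty and repeated subsets are allowed. Define $Z$ by (1), and let $x_e$ be the occupation variable of site $e$. We prove by induction on $|V|$ that

$$Z\ne0\quad\text{and}\quad|\langle x_e\rangle|\le1/m\ \text{ for all }e\in V,$$

where the brackets denote the normalized complex average. If $V$ is empty, $Z$ is a power of $e^\alpha$.

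Fixing a site to be occupied amounts to deleting it from every subset, which gives a smaller system of the same kind. In any system with fewer than $|V|$ sites, the average of a product of $j$ distinct occupation variables is thus a product of $j$ one-site averages covered by the induction. For $j\le\ell$ it has modulus at most $m^{-j}\le m^{-\ell}$.

Now let $e\in V$ lie in $\tau_1,\dots,\tau_d$. Let $Z_j$ be the partition function on $V\setminus e$ whose list consists of the subsets not containing $e$, together with $\tau_1\setminus e,\dots,\tau_j\setminus e$. Then

$$\frac{Z_j}{Z_{j-1}}=1+(e^\alpha-1)\Bigl\langle\prod_{e'\in\tau_j\setminus e}x_{e'}\Bigr\rangle_{j-1}.$$

Since $d\le\Delta$, we get $Z_d=e^yZ_0$ with $|y|\le\rho$. Therefore

$$Z=Z_0+e^{-\theta}Z_d=e^{y-\theta}Z_0\,(1+e^{\theta-y}).$$

By Lemma 3 this is nonzero, and $\langle x_e\rangle=\sigma(y)$ has modulus at most $1/m$. The induction is complete. Multiplying (16) by $\Delta$ gives

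$$R_n\ge\rho m^\ell-O(1/\Delta)=|\beta_*|-O(1/\Delta).$$

Note that $\Delta\to\infty$ with $n$, because $F$ has at least three vertices.

*The upper bound.* If $|\beta|<|\beta_*|$, Lemma 3 gives $|\beta\sigma(y)^\ell|<\rho$ on the circle $|y|=\rho$. By Rouché's theorem, (3) has exactly one solution $y(\beta)$ inside the circle, and this solution is analytic in $\beta$. Put $T(\beta)=\sigma(y(\beta))^k$. For small $\beta>0$ the maximizer in (4) satisfies $u=\sigma(\beta u^\ell)$ with $\beta u^\ell<\rho$. Hence $u=\sigma(y(\beta))$ and $k\psi'(\beta)=T(\beta)$.

We claim that $T'$ is unbounded near $\beta_*$. We have $B(y)-\beta_*\sim c\,(y-y_*)^j$ for some $c\ne0$ and $j\ge2$. The directions pointing from $y_*$ into the disc $|y|<\rho$ fill an open half-plane, so their $j$th powers miss at most one direction. We can therefore let $y\to y_*$ along an inward ray on which $|B(y)|<|\beta_*|$. On this ray $y(B(y))=y$ by uniqueness, and

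$$T'(B(y))=\frac{k\,\sigma(y)^k\,(1-\sigma(y))}{B'(y)}\longrightarrow\infty,$$

because $\sigma(y_*)\ne0,1$. This proves the claim.

Suppose now that for infinitely many $n$ there is no zero of $Z$ in a small disc $|\beta-\beta_*|<2\delta$. Let $\Omega$ be the union of this disc with $|\beta|<|\beta_*|-\delta$. It is simply connected, and by the lower bound it is free of zeros for all large $n$ in this sequence.

The functions $N^{-1}\log Z$ are then analytic on $\Omega$. They have a common value at $0$, and their real parts are at most $\log2+|\theta|+|\beta|/k$. By Montel's theorem a subsequence converges to an analytic function $\Psi$, which by (4) equals $\psi$ for small $\beta>0$. Hence $k\Psi'=T$ on the connected set $\Omega\cap\{|\beta|<|\beta_*|\}$. This makes $T'$ bounded near $\beta_*$, a contradiction. Theorem 2 is proved. ∎

## IV. Discussion

For $\theta\ge\theta_0$, Theorem 1 confirms the explanation proposed in [3]. The transition takes place over a window of width of order $1/N$ around $b_n$. By (5), the radius of convergence in $b$ exceeds $b_n$ by only about $\pi^2/(2\theta N^2)$. The series therefore converges up to the middle of the window and diverges almost immediately afterwards. The singularities responsible are two logarithmic branch points just off the real axis.

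The theorem also covers the sparse regime $p=c/n$ of Burda *et al.* For triangles, the radius of convergence in $\alpha$ is

$$\frac{3\log(n/c)+o(1)}{n-2}.$$

This tends to zero, although the term-by-term limit of the series is the entire function $\frac16c^3(e^\alpha-1)$ found in [2]. Part (d) shows how late the divergence appears. The first $\theta N/5$ coefficients obey the bounds of a series that converges well beyond the transition.

Theorem 2 shows that the explanation cannot be extended to all densities. Take triangles at $\theta=-1$. The limiting free energy is analytic for every real $\beta>-2$ [5]. Yet (8) gives $\beta_*\approx1.14-1.30i$, so the limiting radius is only about $1.73$. The lower bound (16) holds for every system of subsets of size at most $k$ and degree at most $\Delta$. Thus, for $\theta\le\theta_1(k)$ and $\Delta\to\infty$, subgraph counts have the smallest zero-free disc in that whole class.

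Both theorems give cumulant bounds. The real part of (2) is at most $|\alpha|N\Delta/k$, so Carathéodory's coefficient inequality yields

$$|\kappa_r|\le2\,r!\,\frac{N\Delta}{k}\Bigl(\frac{\Delta}{R_n}\Bigr)^{r-1}\qquad(r\ge1).$$

By the definition of $R_n$, the base $\Delta/R_n$ cannot be reduced. It replaces the base $2ek\Delta$ obtained from [7] by $(1+o(1))\Delta/(k\log(1/p))$ as $p\to0$, uniformly in $n$. In the range of Theorem 2 it is $(1+o(1))\Delta/|\beta_*|$.

We have not determined the radius for $\theta_1<\theta<\theta_0$, a range that for triangles includes $p=\frac12$ and the critical point. We have also made no attempt to make $\theta_0$ small. The arguments do give bounds for every fixed $\theta$. The inequality $|1+e^{\theta-y}|\ge1$ holds for $|y|\le\max\{\pi/2,\theta-\log2\}$, so the induction of Sec. III D with $m=1$ gives

$$\liminf_{n\to\infty}R_n\ge\max\{\pi/2,\ \theta-\log2\}$$

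for every motif. For $\theta>\theta_c$, the Montel argument and the jump in $\psi'$ give $\limsup R_n\le\beta_c(\theta)$. We conjecture that for triangles $R_n\to\beta_c(\theta)$ for all $\theta>\theta_c$, and $R_n\to|\beta_*|$ for all $\theta<\theta_c$.

## V. Conclusions

We have found the radius of convergence of the perturbation series for Strauss's model, and for its analogue with any fixed motif of at least two edges, at sufficiently low and sufficiently high density. At low density the radius is set by the first-order transition, and the zeros responsible can be located individually at finite network size. At high density the limiting radius is set by complex branch points of the mean-field equation. In both regimes the mean-field solution determines exactly how far perturbation theory can be taken in the limit of large size. The intermediate densities remain open.
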